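# The Price of an Implicit Tie-Break: Iteration Complexity of Policy Gradient for Time-inconsistent Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium policy of a time-inconsistent problem with horizon $T$ can be trained by letting each self of the agent take gradient steps on its own payoff, in sweeps that run backward in time. We determine how many sweeps this takes when payoffs are smooth and bounded. With a common step size, the worst-case equilibrium residual after $N$ sweeps is of order exactly $N^{-1/2^T}$, so the number of sweeps is doubly exponential in the horizon. Among all deterministic methods whose iterates depend continuously on the payoffs, the best possible order is exactly $N^{-1/(T+1)}$. This class contains every step-size schedule, momentum and Adam. The constants in both results are independent of the horizon and the dimension. In contrast, a discontinuous tie-break reaches residual $\varepsilon$ within $4T/\varepsilon^2$ sweeps. We realize the hard instances under non-exponential discounting and under the mean-variance criterion.

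## 1 Introduction

An agent who discounts hyperbolically, or who penalizes variance, may wish tomorrow to abandon the plan that is best today. Since Strotz (1955), such time-inconsistent (TIC) problems have been treated as games among the agent's successive selves. The solution concept is a subgame perfect equilibrium (SPE), for which Björk and Murgoci (2014) developed a general discrete-time theory.

Lesmana and Pun (2021) turned the search for an SPE into a reinforcement learning problem. Their backward policy iteration (BPI) improves the selves in a lexicographic order. Its termination relies on a *consistent tie-break*: a self that cannot gain must keep its action, since a change would disturb every earlier self. For continuous actions, they replace the improvement step by a deterministic policy gradient step. They regard the tie-break as implicit in this step, and indeed a self with zero gradient does not move.

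However, a self with an *almost* zero gradient does move. It gains almost nothing, while the payoffs of earlier selves change at first order. This suggests a question. How much does it cost to leave the tie-break implicit, and can a better gradient method avoid that cost?

We answer both parts. First, the gradient rule with a common step size needs about $\varepsilon^{-2^T}$ sweeps to bring all gradients below $\varepsilon$, and this exponent is exact. For $T=10$ and $\varepsilon=0.1$, it can take more than $10^{1023}$ sweeps. Second, the exponent drops to $T+1$ if later selves are given *smaller* step sizes. Third, no deterministic method that depends continuously on the payoffs has a smaller exponent, whatever derivatives or memory it uses. To prove this, we use Brouwer's theorem to build a game out of the method's own iterates. Finally, an explicit tie-break with a tolerance restores the exponent $2$, and needs at most $4000$ sweeps in the example above.

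Section 2 states the problem and reviews related works. Sections 3, 4 and 5 treat common step sizes, continuous methods and the explicit tie-break, respectively. Section 6 realizes our instances under standard TIC criteria, and Section 7 lists open questions.

## 2 Preliminaries

In this section, we reduce the training of a parameterized policy to a game with a triangular structure, and we define our measure of accuracy.

### 2.1 Finite-Horizon TIC Problems with Parameterized Policies

Consider a controlled Markov process with states $X_t$, actions $U_t$ and decision epochs $t=0,\dots,T-1$. The self acting at time $t$ in state $x$ evaluates a policy $\pi$ by
$$V_t^{\pi}(x)=\mathbb E_{t,x}\Big[\sum_{s=t}^{T-1}\mathcal R_{t,s}(x,X_s,U_s)+\mathcal F_t(x,X_T)\Big]+\mathcal G_t\big(x,\mathbb E_{t,x}[X_T]\big).\tag{1}$$
Self $t$ uses a deterministic policy $\pi_t(\cdot\,;\theta(t))$ with its own parameter $\theta(t)\in\mathbb R^d$, and it trains on states drawn from a fixed distribution $\mu_t$.

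We number the selves in the order in which they are updated. Self $t$ has *rank* $k=T-t$, so rank $1$ is the last self in time. Write $z_k=\theta(T-k)$. Since $V^\pi_t$ does not involve earlier policies, the payoff of rank $k$ has the form
$$J_k(z_1,\dots,z_k)=\int V^{\pi}_{T-k}(x)\,\mu_{T-k}(dx).$$
We call $J=(J_1,\dots,J_T)$ a *game*. It is a *chain* if each $J_k$ depends only on $z_{k-1}$ and $z_k$. We write $\nabla_j$ for the gradient in $z_j$, and $|\cdot|$ for the Euclidean or operator norm.

**Assumption 1.** Each $J_k$ is $C^\infty$, and for all $i,j\le k$,
$$|J_k|\le1,\qquad|\nabla_jJ_k|\le1,\qquad|\nabla_i\nabla_jJ_k|\le1 .$$

Let $\mathcal J_T$ be the set of such games. Sweep $l=1,2,\dots$ of the gradient rule computes, for $k=1,\dots,T$ in turn,
$$g_k^l=\nabla_kJ_k(z_1^l,\dots,z_{k-1}^l,z_k^{l-1}),\qquad s_k^l=\alpha_k^l\,g_k^l,\qquad z_k^l=z_k^{l-1}+s_k^l,\tag{2}$$
with step sizes $\alpha_k^l\in[0,1]$. When $\alpha_k^l\equiv\alpha$, this is the rule of Lesmana and Pun (2021, Section 4.3) with an exact critic and exact averaging over states.

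Our upper bounds hold for every $d$. We prove the lower bounds on $\mathcal J_T$ for $d=1$. They extend to every $d$ by letting payoffs depend only on the first coordinate of each $z_k$.

### 2.2 First-Order Notion of SPE

**Definition 2 (Residual).** The residual of $z=(z_1,\dots,z_T)$ is
$$\rho_J(z)=\max_k|\nabla_kJ_k(z_1,\dots,z_k)|.$$

The residual measures the failure of local subgame perfection. If $\rho_J(z)\le\varepsilon$, no self gains more than $\varepsilon\lambda+\lambda^2/2$ by changing its parameter by at most $\lambda$. If $\rho_J(z)\ge\varepsilon$, some self gains at least $\varepsilon^2/2$ by a change of size $\varepsilon$. We always judge a method by the best of its iterates.

### 2.3 Related Works on Gradient Methods and TIC Learning

For a time-consistent criterion with on-policy states, the directions in (2) are partial gradients of a single function (Silver et al., 2014). The rule is then cyclic block gradient ascent, whose sufficient-increase inequality gives the rate $N^{-1/2}$ for every horizon (Beck and Tetruashvili, 2013). Table 1 compares this with our results.

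**Table 1.** Worst-case residual after $N$ sweeps. The constants in the last three rows are absolute.

| Criterion | Method | Residual | Reference |
|---|---|---|---|
| Time-consistent | Common step size | $O_T(N^{-1/2})$ | Classical |
| TIC | Common step size $1$ | $\Theta(N^{-1/2^T})$ | Theorem 4 |
| TIC | Best continuous method | $\Theta(N^{-1/(T+1)})$ | Theorems 10 and 12 |
| TIC | Explicit tie-break | $O(\sqrt{T/N})$ | Theorem 13 |

**Equilibrium learning under TIC.** Dai et al. (2023) prove local convergence of policy iteration for a mean-variance problem. Huang et al. (2026) obtain exponential convergence of policy iteration for entropy-regularized diffusions, and Zhang (2026) gives a model-free scheme in that setting. These methods improve the policy by a closed-form maximization. Guo et al. (2026) use deterministic policy gradients and prove convergence of their inner evaluation loop. To our knowledge, no iteration bound, upper or lower, was known for (2).

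**Slow gradient methods.** Li et al. (2021) show that softmax policy gradient can need time doubly exponential in the effective horizon to become near-optimal in a time-consistent problem. Klein et al. (2024) avoid this by stagewise training. That slowdown comes from plateaus with tiny gradients, whereas in our instances the gradient stays large. For a single objective, the exponent $2$ is known to be sharp (Cartis et al., 2010; Carmon et al., 2020). Triangular gradient systems also occur in layerwise training (Belilovsky et al., 2020) and in eigenvector computation (Gemp et al., 2021).

**Topological obstructions.** The idea of counting an algorithm's branchings through continuous partial solution maps is due to Smale (1987). Milionis et al. (2023) use topology to exhibit games in which no continuous dynamics converges to the Nash equilibria. In our games continuous methods do succeed, and topology determines their best rate.

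## 3 The Gradient Rule with a Common Step Size

In this section, we derive the inequality behind all our upper bounds. We then use it to find the exact rate of the original rule.

### 3.1 Work Inequality

**Lemma 3.** Let $J\in\mathcal J_T$. Every run of (2), even with adaptively chosen step sizes, satisfies
$$|\nabla_kJ_k(z^l)|\le|g_k^l|+|s_k^l|\le2|g_k^l|,\tag{3}$$
$$J_k(z^l)-J_k(z^{l-1})\ge\tfrac12|g_k^l||s_k^l|-\sum_{j<k}|s_j^l|,\tag{4}$$
$$\sum_{l=1}^N|g_k^l||s_k^l|\le4+2\sum_{j<k}\sum_{l=1}^N|s_j^l|.\tag{5}$$

*Proof.* Inequality (3) holds because $\nabla_kJ_k$ is $1$-Lipschitz in $z_k$. During sweep $l$, the moves of lower ranks reduce $J_k$ by at most $\sum_{j<k}|s_j^l|$. The move of rank $k$ then raises it by at least $|g_k^l||s_k^l|-\frac12|s_k^l|^2\ge\frac12|g_k^l||s_k^l|$. This gives (4). Summing over $l$ and using $|J_k|\le1$ gives (5). ∎

Thus a self's own gain is quadratic in its gradient, while the damage it can do to earlier selves is linear.

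### 3.2 Worst-Case Rate

**Theorem 4 (Doubly exponential complexity).** Let $\alpha_k^l=\alpha^l\in(0,1]$ be any schedule common to all selves, and put $\tau_l=\sum_{i\le l}\alpha^i$.

1. For every $J\in\mathcal J_T$, $\ \min_{1\le l\le N}\rho_J(z^l)\le8\,(2\tau_N)^{-1/2^T}$.
2. For every $\varepsilon\in(0,\frac12]$, there is a chain $J\in\mathcal J_T$, independent of the schedule, such that $\rho_J(z^l)=\varepsilon$ whenever $\tau_l\le\frac14\varepsilon^{-2^T}$.

Consequently, if $\tau_N\ge1$, then
$$\tfrac12\,\tau_N^{-1/2^T}\le\sup_{J\in\mathcal J_T}\ \min_{1\le l\le N}\rho_J(z^l)\le8\,\tau_N^{-1/2^T}.$$

*Proof.* (1) Let $\eta=(2\tau_N)^{-1/2^T}$. Since $\rho_J\le1$, we may assume $\eta\le\frac18$. Define
$$a_k=\frac1{\tau_N}\sum_{l=1}^N\alpha^l|g_k^l|,\qquad b_k=\frac2{\tau_N}+\sum_{j\le k}a_j .$$
By the Cauchy–Schwarz inequality and (5), $a_k^2\le2b_{k-1}$. We show by induction that $b_k\le4\eta^{2^{T-k}}$.

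(*Base step.*) We have $b_0=2/\tau_N=4\eta^{2^T}$.

(*Inductive step.*) Put $y=\eta^{2^{T-k}}\le\frac18$. If $b_{k-1}\le4y^2$, then $b_k\le4y^2+\sqrt8\,y\le4y$.

By (3), the average of $\rho_J(z^l)$ with weights $\alpha^l/\tau_N$ is at most $2b_T\le8\eta$.

(2) By translation, assume $z^0=0$. Fix a smooth function $\psi$ with
$$\psi(y)=y\ \text{ for }|y|\le\tfrac14,\qquad|\psi|,|\psi'|,|\psi''|\le1 .$$
Let $v_k=\varepsilon^{2^{T-k}}$, so that $v_{k-1}=v_k^2$, and define
$$J_1=\psi(v_1z_1),\qquad J_k=\psi(v_kz_k-z_{k-1})\quad(k\ge2).\tag{6}$$
This game lies in $\mathcal J_T$. We claim that $z_k^l=\tau_lv_k$ in the stated range of $l$.

Suppose this holds for all updates preceding that of rank $k$ in sweep $l$. For $k=1$, the argument of $\psi$ at this update is $\tau_{l-1}v_1^2\in[0,\frac14]$. For $k\ge2$, it is
$$\tau_{l-1}v_k^2-\tau_lv_{k-1}=-\alpha^lv_{k-1}\in[-\tfrac14,0].$$
In both cases $g_k^l=v_k$, which proves the claim. At $z^l$ all the arguments again lie in $[0,\frac14]$, so $\rho_J(z^l)=v_T=\varepsilon$.

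For the final assertion, take $\varepsilon=\frac12\tau_N^{-1/2^T}$ in part (2). ∎

In (6), a self moving at speed $v$ gains at rate $v^2$. The next self in time cancels this gain by moving at speed $v^2$. Each additional period therefore squares the waiting time.

**Remark 5 (Initialization and time scales).** Let $\varepsilon\le\frac14$ and $\tau_l\le\frac18\varepsilon^{-2^T}$. Part (2) then holds for (6) from every starting point with $\max_k|z_k^0|\le\frac1{16}$, because each argument of $\psi$ shifts by at most $\frac18$.

Backward induction and two-time-scale reasoning (Borkar, 1997) might suggest constant steps $\alpha_1\ge\dots\ge\alpha_T$, so that later selves learn faster. This does not help. Multiplying $J_k$ by $\alpha_T/\alpha_k$ reproduces the run with common step $\alpha_T$ and leaves $J_T$ unchanged.

### 3.3 Fixed Games and Concave Games

The game (6) depends on $\varepsilon$. We next show that the exponent cannot be improved asymptotically on a fixed game. As in the examples of Cartis et al. (2010) for one objective, we prescribe the trajectory and interpolate.

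**Proposition 6.** Let $\alpha_k^l\equiv\alpha\in(0,1]$ and $2^{-T}<\beta\le2^{1-T}$. There are a chain $J\in\mathcal J_T$ and a constant $L$ such that $\rho_J(z^l)\ge(l+1+L)^{-\beta}$ for all $l$.

*Proof.* Assume $z^0=0$. For $l\ge1$, define
$$v_T^l=(l+L)^{-\beta},\qquad v_{k-1}^l=\tfrac12v_k^l\,(v_k^l+v_k^{l+1})\quad(1\le k\le T).$$
Put $y_k^l=\alpha\sum_{i=1}^lv_k^i$ for $0\le k\le T$. By downward induction on $k$, $v_k^l$ decreases in $l$ and
$$(l+L+T-k)^{-\beta2^{T-k}}\le v_k^l\le(l+L)^{-\beta2^{T-k}}.$$
Hence $y_k^l\to\infty$ for $k\ge1$. Moreover, if $L$ is large, then for all $k$ and $l$,
$$v_k^l\le\tfrac14,\qquad y_0^l\le\tfrac14,\qquad1-v_k^{l+1}/v_k^l\le\alpha/4 .$$

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, with $0\le\chi'\le2$ and $\int_0^1\chi=\frac12$. Define $H_k$ by $H_k(0)=0$, $H_k'=v_k^1$ on $(-\infty,0]$, and
$$H_k'(y_k^{l-1}+r\alpha v_k^l)=v_k^l+\chi(r)(v_k^{l+1}-v_k^l),\qquad r\in[0,1].$$
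Then $H_k$ is smooth, $0<H_k'\le\frac14$, $|H_k''|\le\frac12$, and $H_k(y_k^l)=y_{k-1}^l$.

Set $J_1=\psi(H_1(z_1))$ and $J_k=\psi(H_k(z_k)-z_{k-1})$ for $k\ge2$. This game lies in $\mathcal J_T$. As in Theorem 4, induction over the updates gives $g_k^l=v_k^l$ and $z_k^l=y_k^l$, since the argument of $\psi$ at an update is $y_0^{l-1}$ or $-\alpha v_{k-1}^l$. Finally, $\nabla_TJ_T(z^l)=v_T^{l+1}$. ∎

The doubly exponential delay also persists for concave payoffs on compact sets, where deviations can be measured globally. We do not claim that the exponent below is sharp.

**Proposition 7.** Let $T\ge2$, $\alpha_k^l\equiv\alpha\in(0,1]$ and $\varepsilon\in(0,\frac14]$. There are a chain on a product of closed unit discs and a starting point with the following properties. The bounds of Assumption 1 hold on the discs, and each $J_k$ is linear in $z_k$. For all
$$l\le\alpha^{-1}(4\varepsilon)^{-(3/2)^{T-1}},$$
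the iterates of (2) stay in the discs, and rank $T$ can gain at least $\varepsilon/2$ by deviating from $z^l$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $v_T=\varepsilon$, $m_k=\lfloor v_k^{-1/2}\rfloor$ and $v_{k-1}=v_k/m_k$. Since $m_k\ge\frac12v_k^{-1/2}$, we have $4v_{k-1}\le(4v_k)^{3/2}$. Thus $l\alpha v_1\le1$ in the stated range.

Put $c_k=(1-e^{-\mathrm i\alpha v_k})/\alpha$ and
$$J_1=v_1\operatorname{Re}z_1,\qquad J_2=\operatorname{Re}\big(\bar z_2\,c_2e^{\mathrm im_2\operatorname{Re}z_1}\big),\qquad J_k=\operatorname{Re}\big(\bar z_k\,c_kz_{k-1}^{m_k}\big)\quad(k\ge3).$$
The required bounds follow from $|c_k|m_k^2\le v_km_k^2\le1$.

Start from $(0,1,\dots,1)$. Then $z_1^l=l\alpha v_1$. For $k\ge2$, induction and $m_kv_{k-1}=v_k$ give $g_k^l=c_ke^{\mathrm il\alpha v_k}$ and $z_k^l=e^{\mathrm il\alpha v_k}$. The best deviation of rank $T$ gains
$$|c_T|-\operatorname{Re}c_T=\frac2\alpha\sin\frac{\alpha\varepsilon}2\Big(1-\sin\frac{\alpha\varepsilon}2\Big)\ge\frac\varepsilon2 .\qquad∎$$

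### 3.4 Chapter Summary

With a constant common step size, the gradient rule always finds approximately stationary policies. However, each additional period halves the exponent of its worst-case rate. We now ask how much of this loss a different method can recover.

## 4 Continuous Training Algorithms

We equip $\mathcal J_T$ with the topology of locally uniform convergence of all derivatives, which is metrizable.

**Definition 8 (Continuous method).** A *continuous $N$-point method* is a continuous map $A=(A_1,\dots,A_N):\mathcal J_T\to(\mathbb R^{dT})^N$.

The value of any derivative of $J$ at $z$ is jointly continuous in $(J,z)$. The definition therefore covers the first $N$ iterates of every deterministic procedure that combines finitely many such values by continuous operations. Examples are (2) with any prescribed $\alpha_k^l$, momentum, gradient clipping, and AdaGrad or Adam with a positive stabilizing constant. Training the selves one at a time for prescribed numbers of steps is also covered. The selves may share all their information.

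### 4.1 Lower Bound

We first build a game in which $N$ given points all have a large residual. Its payoffs are flattened versions of the conditional distribution functions (Rosenblatt, 1952) of a kernel density estimate of those points.

**Lemma 9.** Let $d=1$ and $h=N^{-1/(T+1)}$. There is a continuous map $p\mapsto J^p$ from $(\mathbb R^T)^N$ into a compact subset of $\mathcal J_T$ such that
$$\rho_{J^p}(p^i)\ge h/40\qquad\text{for all }p=(p^1,\dots,p^N)\text{ and all }i.$$

*Proof.* Let $\kappa(y)=e^{-y}/(1+e^{-y})^2$ be the logistic density. It satisfies
$$\kappa(0)=\tfrac14,\qquad|(\log\kappa)'|\le1,\qquad-\tfrac12\le(\log\kappa)''\le0,\qquad|\kappa^{(n)}|\le C_n\kappa .$$
Take bandwidths $h_k=1$ for $k<T$ and $h_T=h$. Define
$$w_k^i=\frac{\prod_{j<k}\kappa(z_j-p_j^i)}{\sum_{n=1}^N\prod_{j<k}\kappa(z_j-p_j^n)},\qquad q_k(z_1,\dots,z_k)=\sum_{i=1}^N\frac{w_k^i}{h_k}\,\kappa\Big(\frac{z_k-p_k^i}{h_k}\Big).$$
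Each $q_k$ is a probability density in $z_k$. With $\phi(q)=hq/(h+q)$, set
$$u_k=\phi(q_k),\qquad J_k^p(z_1,\dots,z_k)=\frac18\int_{-\infty}^{z_k}u_k(z_1,\dots,z_{k-1},y)\,dy .$$

*Claim 1: $\rho_{J^p}(p^i)\ge h/40$.* The product of the $q_k$ telescopes:
$$\prod_{k=1}^Tq_k(z)=\frac1N\sum_{n=1}^N\prod_{k=1}^T\frac1{h_k}\kappa\Big(\frac{z_k-p_k^n}{h_k}\Big).$$
At $z=p^i$, the term $n=i$ alone contributes $4^{-T}/(Nh)=(h/4)^T$. Hence $q_k(p^i)\ge h/4$ for some $k$. Since $\phi$ is increasing, $\partial_kJ_k^p(p^i)\ge\frac18\phi(h/4)=h/40$.

*Claim 2: $J^p\in\mathcal J_T$.* Fix $k$, and let $j,m<k$. Put $\lambda_j^i=(\log\kappa)'(z_j-p_j^i)$. Let $\mathbb E_w$ and $\operatorname{Cov}_w$ denote mean and covariance over $i$ with weights $w_k^i$. Then
$$\partial_j\log w_k^i=\lambda_j^i-\mathbb E_w\lambda_j,$$
$$\partial_m\partial_j\log w_k^i=\partial_m\lambda_j^i-\mathbb E_w\partial_m\lambda_j-\operatorname{Cov}_w(\lambda_j,\lambda_m).$$
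These are at most $2$ and $\frac32$ in absolute value, respectively. It follows that
$$|\partial_jq_k|\le2q_k,\qquad|\partial_m\partial_jq_k|\le6q_k .$$
Also, $|\partial_kq_k|\le q_k/h$. Direct computation gives
$$\phi(q)\le\min(q,h),\qquad0\le q\phi'(q)\le\phi(q),\qquad q^2|\phi''(q)|\le\tfrac12\phi(q).$$
By the chain rule,
$$|\partial_ju_k|\le2u_k,\qquad|\partial_m\partial_ju_k|\le8u_k,\qquad|\partial_ku_k|\le u_k/h\le1.\tag{7}$$
We may differentiate under the integral, because $u_k\le\sum_ih_k^{-1}\kappa((z_k-p_k^i)/h_k)$ uniformly in $z_1,\dots,z_{k-1}$. The bounds of Assumption 1 now follow from (7), $\int u_k\,dz_k\le1$ and $u_k\le h\le1$.

For higher derivatives, $|\kappa^{(n)}|\le C_n\kappa$ and the quotient rule bound each derivative of $q_k$ by a constant times $q_k$. Since $q^n|\phi^{(n)}(q)|\le n!\,\phi(q)$, each derivative of $u_k$ is bounded by a constant times $u_k$. These constants do not depend on $z$ or $p$. Thus $J^p$ is smooth, and each of its derivatives is bounded uniformly in $(z,p)$.

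*Claim 3: compactness and continuity.* By these bounds and the Arzelà–Ascoli theorem, the family $\{J^p\}$ has compact closure. The closure lies in $\mathcal J_T$, because the inequalities of Assumption 1 pass to limits. If $p_n\to p$, then $J^{p_n}\to J^p$ pointwise by dominated convergence. By compactness, the convergence holds in $\mathcal J_T$. ∎

**Theorem 10 (Lower bound for continuous methods).** For every continuous $N$-point method $A$, there is a game $J\in\mathcal J_T$ with
$$\min_{1\le i\le N}\rho_J\big(A_i(J)\big)\ge\frac1{40}\,N^{-1/(T+1)}.$$

*Proof.* Define $\Phi(p)=A(J^p)$, keeping only the first coordinate of each parameter if $d>1$. By Lemma 9, $\Phi:\mathbb R^{TN}\to\mathbb R^{TN}$ is continuous and has bounded range. It therefore maps some closed ball into itself, and Brouwer's theorem gives a point with $\Phi(p)=p$. On the game $J^p$, the method outputs exactly the points from which $J^p$ was built. Lemma 9 bounds all their residuals from below. ∎

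**Remark 11 (Higher smoothness).** Repeat the construction with all bandwidths equal to $1$ and with $h=N^{-1/T}$ in $\phi$. Every derivative of $J^p$ is then bounded independently of $N$, and the lower bound becomes $\frac1{40}N^{-1/T}$. So bounds on higher derivatives do not remove the dependence of the exponent on the horizon.

### 4.2 Matching Algorithms

**Theorem 12.** Let $J\in\mathcal J_T$ and $h=N^{-1/(T+1)}$. The following two instances of (2) are continuous methods.

1. (*Soft threshold.*) If $\alpha_k^l=(1-3h/|g_k^l|)_+$, with $s_k^l=0$ when $g_k^l=0$, then $\min_{1\le l\le N}\rho_J(z^l)\le7h$.
2. (*Slower later selves.*) If $\alpha_k^l=h^{T-k}$, then $\min_{1\le l\le N}\rho_J(z^l)\le10\sqrt T\,h$.

*Proof.* In both cases $s_k^l$ is a continuous function of $g_k^l$. Since $\rho_J\le1$, we may assume $h\le\frac13$.

(1) Here $|s_k^l|=(|g_k^l|-3h)_+$, so $|g_k^l||s_k^l|\ge3h|s_k^l|$. Let $b_k=2+\sum_{j\le k}\sum_{l\le N}|s_j^l|$. By (5),
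$$b_k\le\Big(1+\frac2{3h}\Big)b_{k-1}\le\frac{b_{k-1}}h ,$$
and so $b_T\le2h^{-T}=2hN$. Some sweep $l$ therefore has $\sum_k|s_k^l|\le2h$. For this sweep, (3) gives $\rho_J(z^l)\le3h+2\max_k|s_k^l|\le7h$.

(2) Let $a_k=(N^{-1}\sum_{l\le N}|g_k^l|^2)^{1/2}$ and $a=\max_ka_k$. Dividing (5) by $Nh^{T-k}$ and applying the Cauchy–Schwarz inequality, we get
$$a_k^2\le\frac4{Nh^{T-k}}+2\sum_{j<k}h^{k-j}a_j\le4h^2+4ha .$$
Hence $a\le5h$. By (3), the average of $\rho_J(z^l)^2$ is at most $4\sum_ka_k^2\le100\,Th^2$. ∎

### 4.3 Chapter Summary

For all $T$, $N$ and $d$, the optimal worst-case residual of a continuous method lies between $\frac1{40}N^{-1/(T+1)}$ and $7N^{-1/(T+1)}$. The soft threshold already keeps a self still when its gradient is small, and yet it needs exponentially many sweeps. Any further gain by a deterministic method requires a discontinuity.

## 5 Explicit Tie-Break

In this section, we add a tolerance to the consistent tie-break of BPI. We then measure how much discontinuity a fast method must contain.

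### 5.1 Lex-Monotonicity

Let a self take a full step if its gradient exceeds $\varepsilon$, and keep its parameter otherwise:
$$\alpha_k^l=\mathbf 1\{|g_k^l|>\varepsilon\}.\tag{8}$$
The next proof is a quantitative form of the lex-index argument of Lesmana and Pun (2021).

**Theorem 13 (Finite termination).** Let $J\in\mathcal J_T$. Under (8), the iterates become constant after fewer than $4T/\varepsilon^2$ sweeps, at a point with residual at most $\varepsilon$.

*Proof.* Let $r(l)$ be the lowest rank that moves in sweep $l$, with $r(l)=T+1$ if none moves. By induction on the rank, each rank below $r(l)$ sees the same gradient in sweep $l+1$ and again stays still. Hence $r$ is nondecreasing.

For $k\le T$, the sweeps with $r(l)=k$ are consecutive. By (4), each of them raises $J_k$ by more than $\varepsilon^2/2$, so there are fewer than $4/\varepsilon^2$ of them. Once $r(l)=T+1$, we have $\rho_J(z^l)=\max_k|g_k^l|\le\varepsilon$. ∎

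**Remark 14 (Inexact critics).** Suppose (2) and (8) use estimates $\hat g$ with error at most $\varepsilon/4$, and all ranks below $r(l)$ are frozen permanently after sweep $l$. Each move then gains at least $\frac12|\hat g|^2-\frac\varepsilon4|\hat g|>\frac{\varepsilon^2}4$. The same proof gives residual at most $5\varepsilon/4$ after fewer than $8T/\varepsilon^2$ sweeps.

### 5.2 The Number of Branchings

**Theorem 15.** Suppose that $\mathcal J_T$ is covered by arbitrary sets $S_1,\dots,S_K$. Suppose also that there are continuous maps $a_i:S_i\to\mathbb R^{dT}$ with $\rho_J(a_i(J))\le\varepsilon$ for all $J\in S_i$. Then $K\ge(40\varepsilon)^{-(T+1)}$.

*Proof.* Fix $\varepsilon'>\varepsilon$ and a metric on $\mathcal J_T$. We first replace each $S_i$ by an open set.

The residual is jointly continuous in $(J,z)$. For each $I\in S_i$, we can therefore choose an open ball $B_I$ around $a_i(I)$ and a radius $r_I>0$ such that:

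- $\rho_J(z)<\varepsilon'$ whenever $\operatorname{dist}(J,I)<r_I$ and $z\in B_I$;
- $a_i(I')\in B_I$ whenever $I'\in S_i$ and $\operatorname{dist}(I',I)<2r_I$.

Let $O_i$ be the union of the open balls of radius $r_I$ around the games $I\in S_i$. Take a locally finite partition of unity $(\zeta_I)$ on $O_i$ subordinate to these balls, and put $\tilde a_i(J)=\sum_I\zeta_I(J)a_i(I)$.

Given $J\in O_i$, choose the $I$ with the largest $r_I$ among those with $\zeta_I(J)>0$. The others lie within $2r_I$ of it. By convexity $\tilde a_i(J)\in B_I$, so $\rho_J(\tilde a_i(J))<\varepsilon'$.

Now take a partition of unity $(\beta_i)$ on $\mathcal J_T$ with $\operatorname{supp}\beta_i\subset O_i$. The maps $A_i=\min(1,K\beta_i)\,\tilde a_i$, extended by zero, form a continuous $K$-point method. Every $J$ has $\beta_i(J)\ge1/K$ for some $i$, and then $\rho_J(A_i(J))<\varepsilon'$. Apply Theorem 10 and let $\varepsilon'\downarrow\varepsilon$. ∎

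**Corollary 16.** Consider a procedure that outputs $N$ points, using continuous operations and at most $b$ two-way branchings or coin tosses in any run. Suppose that, on every $J\in\mathcal J_T$, some output has residual at most $\varepsilon\le1$ with positive probability. Then
$$b+\log_2N\ge(T+1)\log_2\frac1{40\varepsilon}.$$
Conversely, a deterministic procedure achieves this with $N=1$ and $b=\lceil(T+1)\log_2(7/\varepsilon)\rceil$.

*Proof.* There are at most $2^b$ sequences of outcomes. For each sequence and each $i\le N$, take the set of games on which this sequence can occur and output $i$ succeeds. Output $i$ is continuous on this set, and these sets cover $\mathcal J_T$. Theorem 15 gives the lower bound.

For the converse, run the soft threshold for $2^b$ sweeps. Then locate its best iterate by bisection, comparing at each stage the minimum residuals of the two halves. Each minimum is a continuous function of $J$, so only $b$ branchings occur. ∎

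**Remark 17 (Randomization).** Coin tosses can indeed replace the tie-break. Train the ranks one at a time with step size $1$, each for a number of steps drawn uniformly from $\{0,\dots,n-1\}$. By (4), the final gradient of each self has mean square at most $4/n$. The residual then exceeds $\varepsilon$ with probability at most $4T/(n\varepsilon^2)$.

### 5.3 Chapter Summary

With one objective, the choice of the best iterate can be postponed to the end of training at no cost. With $T$ selves, postponing all discrete choices raises the exponent from $2$ to $T+1$. Rule (8) makes these choices during training.

## 6 Illustrative Examples: Discounting and Mean-Variance

It remains to show that our games arise from TIC control problems. We use the state-invariant policies $\pi_t(x)=\theta(t)$, as in the portfolio example of Lesmana and Pun (2021). A control problem *realizes* $J$ if the averaged gradient of rank $k$ equals $\nabla_kJ_k$ whenever the training states are generated by a state-invariant policy, possibly a randomized one. This includes on-policy sampling.

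**Proposition 18.** Let $J\in\mathcal J_T$.

1. $J$ is realized by a deterministic problem of the form (1).
2. If $J$ is a chain, it is realized under every discount function $D$ with $D(0)=1$ and $D(2)\ne D(1)^2$.
3. $J$ is realized under hyperbolic discounting $D(n)=1/(1+\nu n)$, for any $\nu>0$, if rewards may be paid until time $2T-1$.
4. $J$ is realized under the criterion $\mathbb E_t[W]-\frac\gamma2\operatorname{Var}_t(W)$, for any $\gamma>0$, with a bounded terminal wealth $W$.

*Proof.* Let the state record the time and the past actions, so that the transition rule is stationary. We write $J_k$ for $J_k(U_{T-1},\dots,U_{T-k})$.

(1) Take $\mathcal R=\mathcal G=0$ and $\mathcal F_t=J_{T-t}$.

(2) Pay $J_1$ at time $T-1$. For each $t\le T-2$, let
$$Y_t=\frac{J_{T-t}}{D(2)-D(1)^2},$$
which depends only on $U_t$ and $U_{t+1}$. Pay $-D(1)Y_t$ at time $t+1$ and $Y_t$ at time $t+2$. This pair of payments is worth $J_{T-t}$ to self $t$ and zero to self $t+1$. It does not depend on the action of any other self. Hence $V_t^\pi$ equals $J_{T-t}$ plus terms that do not involve $U_t$.

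(3) The matrix $(D(s-t))$, with $0\le t<T\le s<2T$, is a Cauchy matrix and hence invertible. We can thus choose payments at times $T,\dots,2T-1$, linear in $(J_1,\dots,J_T)$, whose present value to self $t$ is $J_{T-t}$.

(4) Let $\xi_1,\dots,\xi_T$ be independent uniform signs, where $\xi_{t+1}$ enters the state after action $U_t$. With $J_0=0$, define
$$\sigma_t=\Big(\frac2\gamma\big(3+J_{T-t-1}-J_{T-t}\big)\Big)^{1/2},\qquad W=\sum_{t=0}^{T-1}\xi_{t+1}\sigma_t .$$
Under a state-invariant policy, the conditional variance telescopes, and
$$\mathbb E_t[W]-\frac\gamma2\operatorname{Var}_t(W)=\sum_{s<t}\xi_{s+1}\sigma_s+J_{T-t}-3(T-t).$$
In the training states, the past signs are independent of the past actions. The first sum and its gradient therefore average to zero. ∎

These examples do not conflict with the fast convergence that Lesmana and Pun (2021) observed in their experiment. In their linear-quadratic market, the gradient of a self does not depend on the parameters of later selves.

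## 7 Conclusions and Future Works

We have determined the cost of leaving the tie-break implicit in gradient training of SPE policies. The exponent of $1/\varepsilon$ is $2^T$ for a common step size and $T+1$ for the best continuous method, while an explicit tolerance brings it down to $2$. For practice, this suggests freezing later selves once they are nearly indifferent, or else giving them smaller step sizes.

Our results are worst-case statements. The upper bounds use fixed training distributions and, except in Remark 14, exact gradients. Theorem 10 uses nonconcave payoffs and unconstrained parameters. Natural next steps are the exact rates with sampled gradients and the best continuous rate on compact parameter sets. General on-policy sampling also remains open, since it lets earlier selves influence the gradients of later ones.
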